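# UNCERTAINTY TRANSFERS EVEN WHEN DIFFICULTY CANNOT BE LEARNED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Calibrating prediction sets on $e^d$ subpopulations or covariate shifts takes at least order $d$ labels, more than a fine-tuning task usually provides. Difficulty-Calibrated Conformal Prediction (DC-CP) borrows information from an unpaired source task that shares a latent input difficulty with the target. Its justification requires an accurate estimate of that difficulty. We show that no such estimate is needed. The difficulty may be any bounded measurable function of the input, and the link between the tasks and both noise laws may be unknown. With enough source data, $O(\epsilon^{-3})$ target labels give coverage error $\epsilon$ over the whole family, for every $d$. With $n\le d$ target labels and order $N$ source labels, we determine the minimax error up to constants. It is $n^{-1/3}+\sqrt{d/N}$ for a noiseless source and $n^{-1/3}+1/\log(eN/d)$ for Gaussian source residuals. One procedure attains both rates, as well as the worst-case rate over source noise laws. Two standard forms of calibration fail in this model. A scalar difficulty with a monotone link has constant worst-case error, and weighted quantiles with nonnegative source-derived weights need exponentially many target labels.

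## 1 INTRODUCTION

Conformal prediction guarantees coverage on average over inputs. Informative coverage at every input is impossible without assumptions (Vovk, 2012; Barber et al., 2021), so a common goal is coverage over a rich family of groups or shifts (Jung et al., 2023; Gibbs et al., 2025). For a family of complexity $d$, the best sample-conditional error from $n$ labels is of order $\sqrt{d/n}$, up to logarithms (Areces et al., 2024; Duchi, 2025). This is vacuous for halfspaces in a thousand-dimensional embedding with a few hundred labels.

DC-CP (Anonymous, 2027) asks whether a source task can supply the missing information, although its observations are unpaired with the target's and its outputs lie in another space. The method estimates a scalar source difficulty $D(x)$ and fits an isotonic link to the target loss. It is motivated by a model in which one latent difficulty sets the scale of both losses.

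The resulting guarantee is asymptotic and requires $D$ to be close to the true difficulty. That requirement is severe, because the error of a trained network can vary irregularly over a high-dimensional input space. Without regularity, no finite source sample estimates it uniformly well.

We prove that the shared latent difficulty is sufficient on its own. Our procedure, Spectral Difficulty Transfer (SDT), forecasts Fourier features of the log source loss and runs a ridge regression on those forecasts in the target task. The forecasts need not be accurate at any input. They must only be unbiased against two explicit families of probes, which can always be arranged. The complexity $d$ is then paid for entirely with source labels (Theorem 1). We also prove matching lower bounds (Theorem 3) and show why existing forms of calibration cannot reach these rates (Theorem 4).

## 2 METHODS

### 2.1 Coverage over a family of tests

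Fix the source and target predictors, and put $\tau=1-\alpha\in(0,1)$. Let $S$ be the log source loss and $T$ the target nonconformity score. We observe two independent i.i.d. samples:

- $2N$ copies of $(X,S)$, where $X$ has the deployment law $P$;
- $n$ copies of $(X,T)$, where $X$ has law $P_{\rm cal}=vP$ for a known density $0\le v\le V$.

The main case is $v\equiv1$. In general $v$ may vanish, so that some inputs never receive a target label. Conditional laws given $X$ are the same under $P$ and $P_{\rm cal}$.

A possibly randomized threshold $\hat t(x)$ defines the set of labels whose score is at most $\hat t(x)$. Let $\mathcal W$ be a family of at most $e^d$ tests $w(x,t)\in[0,1]$. We measure

$$\operatorname{Err}(\hat t)=\max_{w\in\mathcal W}\Big|\,\mathbb E\big[w(X,\hat t(X))\,(\mathbf 1\{T\le \hat t(X)\}-\tau)\big]\Big|. \tag{1}$$

The expectation is over a new observation with $X\sim P$ and the randomization of $\hat t$. Both samples are held fixed.

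If $w$ indicates a group $A$, coverage on $A$ is within $\operatorname{Err}/P(A)$ of $\tau$. If $w$ is proportional to a density ratio, coverage under that shift is within $\operatorname{Err}/\mathbb Ew$ of $\tau$. Tests that depend on $t$ can exclude trivial rules, such as choosing at random between a huge set and an empty one.

### 2.2 Spectral Difficulty Transfer

Set

$$K=\lceil n^{1/3}\rceil,\qquad m=4K-1,\qquad \delta^2=\frac{d+16m^2\log N}{N}.$$

We assume $N\ge2$ and $\delta\le1$. With $\Omega=\{1/K,\dots,(K-1)/K\}\cup\{1,\dots,K\}$, define

$$\psi(S)=\big(1,\ (\cos\omega S,\ \sin\omega S)_{\omega\in\Omega}\big)\in[-1,1]^m .$$

**Source stage.** The first $N$ source observations produce a randomized forecast $\Phi(x)\in[-1,1]^m$ of $\psi(S)$ (Algorithm 1). Each evaluation of $\Phi$ uses fresh randomness. The remaining source inputs $X'_i$ give

$$\hat\Sigma=\frac1N\sum_{i=1}^N v(X_i')\,\Phi_i'\Phi_i'^{\top},\qquad \hat H=\hat\Sigma+V\delta^2I,\qquad \Phi_i'=\Phi(X_i').$$

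This stage uses no target observations, so one run can serve many target tasks.

**Target stage.** Let $t_j=j/m$ for $0\le j\le m$. For $j<m$, compute

$$\theta_j=\hat H^{-1}\,\frac1n\sum_{i=1}^n\Phi(X_i)\,\mathbf 1\{T_i\le t_j\}. \tag{2}$$

Since $\|\theta_j\|_2\le\sqrt m/\delta^2\le N$, we can round $\theta_j$ to a point $\hat u_j$ of the lattice $\mathbb L=[-N,N]^m\cap N^{-1}\mathbb Z^m$. For $u=(u_0,\dots,u_{m-1})\in\mathbb L^m$, let $j_u(p)$ be the first $j<m$ with $u_j^\top p\ge\tau$, or $m$ if there is none. SDT returns

$$\hat t(x)=t_{j_{\hat u}(\Phi(x))}.$$

Thus SDT inverts a weighted empirical distribution function whose weights can be negative.

The cost of extrapolating from $P_{\rm cal}$ to $P$ is measured by the least $\kappa\ge1$ such that

$$\mathbb E[\Phi\Phi^\top]\preceq\kappa H,\qquad H=\mathbb E[v\Phi\Phi^\top]+V\delta^2I .$$

Given $\Phi$, this quantity involves no labels. It equals $1$ when $v\equiv1$.

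### 2.3 Why SDT works

We make two assumptions.

**(A1) Shared latent difficulty.** There is a variable $\Lambda\in[-1,1]$, with an arbitrary joint law with $X$, such that

$$S=\Lambda+\zeta,\qquad \zeta\perp\!\!\!\perp(X,\Lambda),\qquad \mathbb P(T\le t\mid X,\Lambda)=F(t\mid\Lambda).$$

**(A2) Regular link.** For every $\lambda$, $F(0\mid\lambda)\le\tau\le F(1\mid\lambda)$. On $0\le t\le1$, $F$ has a density $F'(t\mid\lambda)\le L$, and both $F$ and $F'$ are $L$-Lipschitz in $\lambda$.

These conditions cover the multiplicative model of Anonymous (2027), in which $\ell_S=a_SZ_S$ and $\ell_T=g(a_S)Z_T$ for an input-dependent scale $a_S$. It suffices that $\log a_S$ is bounded, that $\log g$ is Lipschitz in $\log a_S$, and that $\log Z_T$ has a bounded Lipschitz density. The intervals $[-1,1]$ and $[0,1]$ are reached by rescaling the log losses, which requires known bounds on the range of $\log a_S$ and on the target quantiles. The link need not be monotone, and $\Lambda=\lambda(X)$ is allowed for every measurable $\lambda$ with values in $[-1,1]$.

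The mechanism is the identity

$$\mathbb E[e^{i\omega S}\mid X]=\chi(\omega)\,\mathbb E[e^{i\omega\Lambda}\mid X],\qquad \chi(\omega)=\mathbb Ee^{i\omega\zeta}. \tag{3}$$

The function $F(t\mid\cdot)$ is close to a trigonometric polynomial. Hence $\mathbb P(T\le t\mid X)$ is nearly linear in $\mathbb E[\psi(S)\mid X]$. The unknown noise affects only the coefficients, which the target regression absorbs.

The regressor $\mathbb E[\psi(S)\mid X]$ may be impossible to estimate. However, it enters the regression and the error (1) only through averages, and the source stage makes $\Phi$ reproduce those averages.

Write $\operatorname{Log}x=3+\log x$.

**Table 1:** The source term $r(\delta)$.

| Case | Source noise | $r(\delta)$ |
|---|---|---|
| (a) | $\zeta$ constant | $\delta$ |
| (b) | $-\zeta\sim\mathrm{Gamma}(s,1)$, integer $s\ge1$ (uniform residuals when $s=1$) | $\delta^{1/s}$ |
| (c) | $e^\zeta$ half-normal (Gaussian residuals) | $1/\operatorname{Log}(1/\delta)$ |
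| (d) | any law | $\log\operatorname{Log}(1/\delta)\,/\operatorname{Log}(1/\delta)$ |

**Theorem 1 (Transfer without learning difficulty).** *Under (A1) and (A2), SDT satisfies*

$$\mathbb E\big[\operatorname{Err}(\hat t)/\sqrt\kappa\,\big]\ \le\ C\big(n^{-1/3}+r(\delta)\big)$$

*in every case of Table 1. The constant $C$ depends only on $L$, $V$ and the law of $\zeta$.*

*In case (c), suppose also that $F(0\mid\cdot)$ and the functions $F'(t\mid\cdot)$ extend to uniformly bounded analytic functions on a fixed complex neighborhood of $[-1,1]$. Then the bound holds with $r(\delta)=\delta^{c}$, where $C$ and $c>0$ also depend on that neighborhood and bound.*

SDT is not told the link, the noise laws or which case holds. The proof is in Sections A and B.

## 3 RELATED WORK

DC-CP supplies our question and the latent model. Other conformal transfer methods use exchangeable auxiliary tasks (Fisch et al., 2021) or paired views with a common label (Doula, 2026). Pournaderi (2026) reduces the dimension of the importance weights within one task. Guarantees for representation transfer place the shared representation in a learnable class (Tripuraneni et al., 2020), whereas ours is unrestricted. Xu et al. (2020) obtain cube-root rates when an ordering of the inputs is supplied or can be queried. We obtain that rate without any ordering.

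The use of forecasts that pass tests in place of accurate forecasts comes from multicalibration and outcome indistinguishability (Hébert-Johnson et al., 2018; Dwork et al., 2021). It gives validity under many shifts (Kim et al., 2022; Deng et al., 2023) and for many losses (Gopalan et al., 2024), for the outcome on which the forecaster was trained. Our source stage adapts defensive forecasting and online multicalibration (Vovk et al., 2005; Gupta et al., 2022), with decision-calibration probes (Zhao et al., 2021). The new step carries the guarantee to a different, unpaired outcome at a label cost independent of $d$.

The linear representation of the target is a bridge function in the sense of Miao et al. (2018). Fitting it resembles two-sample instrumental variables (Angrist & Krueger, 1992), and Fourier arguments are established for errors in variables (Schennach, 2007). Surrogate methods use observations of both outcomes on the same units (Athey et al., 2019; Xia & Wainwright, 2024). The regimes of Table 1 parallel classical deconvolution (Fan, 1991), and our logarithmic lower bounds use moment matching as in Wu & Yang (2020).

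## 4 RESULTS

### 4.1 Efficiency, validity and extrapolation

**Efficiency.** For a benchmark threshold $h(x)\in[0,1]$, include the tests $(t-h(x))_+$ and $(h(x)-t)_+$ on $t\in[0,1]$. By convexity, the pinball risk of $\hat t$ exceeds that of $h$ by at most

$$\mathbb E[(\hat t-h)(\mathbf 1\{T\le\hat t\}-\tau)]\le2\operatorname{Err}(\hat t).$$

SDT therefore competes with benchmark classes too large to be learned from the target sample. If $h$ is the true conditional quantile, the tests $\mathbf 1\{t>h(x)\}$ and $\mathbf 1\{t<h(x)\}$ also bound the mean absolute $X$-conditional coverage error by $2\operatorname{Err}(\hat t)$.

**Marginal validity.** When $v\equiv1$, split conformal calibration of $T-\hat t(X)$ on $n$ further labels gives marginal coverage at least $\tau$, even if (A1) and (A2) fail. Suppose this score is continuous and $1\in\mathcal W$. The old and new sets are nested, and their coverages differ by at most $\operatorname{Err}(\hat t)+O(n^{-1/2})$ in expectation. The error on any test that depends only on $x$ grows by at most that amount.

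**Held-out inputs.** Overlap in difficulty can replace overlap in the input space. Algorithm 1 accepts an optional fixed score $D$.

**Proposition 2 (One-dimensional overlap).** *Assume (A1). Suppose $D(X)=\Lambda$ almost surely on $\{v>0\}$, and the law of $\Lambda$ under $P$ is at most $W$ times its law under $P_{\rm cal}$. Then $\kappa\le CW$ with probability at least $1-4/N$.*

The difficulty may remain unlearnable throughout the region that has no target labels.

### 4.2 Main result I: the scaling law of uncertainty transfer

Let $v\equiv1$, and fix $\alpha$, $L\ge1$ and the law of $\zeta$. Define

$$\mathcal R(n,N,d)=\sup_{\mathcal X,\ |\mathcal W|\le e^d}\ \inf_{\hat t}\ \sup_{\text{(A1), (A2)}}\ \mathbb E\operatorname{Err}(\hat t),$$

where $\mathcal X$ is the input space and the infimum includes randomized procedures.

**Theorem 3 (Minimax error).** *For integers $3\le n\le d\le N$,*

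$$\mathcal R(n,N,d)\ \asymp\ n^{-1/3}+r\big(\sqrt{d/N}\big)$$

*in cases (a), (b) and (c). The same holds with the rate in (d) when $\zeta$ is standard normal. The lower bounds hold even if $\Lambda$ is a function of $X$, the target noise is multiplicative, the link is increasing, and both noise laws are known.*

At $N=d$ the error is constant, so no target-only method succeeds in this regime. The term $n^{-1/3}$ is necessary even when the difficulty function is given. Not knowing that function therefore costs only a constant factor in target labels. With Gaussian residuals and Lipschitz links, the return on source data is logarithmic. By Theorem 1, analytic dependence on the difficulty restores a power law.

### 4.3 Main result II: limits of scalar transfer and nonnegative weights

**Theorem 4 (Two barriers).** *Let $v\equiv1$, $\zeta=0$ and $L\ge1$. There is $c>0$, depending only on $\alpha$, such that the following hold for all $n$ and $N$. The worst cases are over (A1) and (A2) with $\Lambda$ a function of $X$.*

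*(i) There is a family of four tests on which every procedure of the form $\hat t(x)=h(D(x))$ has worst-case expected error at least $c$. Here $D$ is any scalar score learned from the source, and $h$ is any increasing or decreasing link fitted on both samples.*

*(ii) There is a family with $\log|\mathcal W|=O(\log 2n)$ on which every procedure whose threshold is at least the $\tau$-quantile of $\sum_ip_i(x)\delta_{T_i}$ has worst-case expected error at least $c(\log 2n)^{-3/2}$. Here the probability weights $p_i(x)$ may depend on the source sample and on all inputs, but not on the target scores.*

Part (i) includes isotonic DC-CP. Part (ii) includes weighted conformal prediction on the score $T$ (Tibshirani et al., 2019) and Mondrian calibration on any source-derived partition. Such methods need $\exp(c\epsilon^{-2/3})$ target labels for error $\epsilon$, where SDT needs $O(\epsilon^{-3})$. Both theorems are proved in Section C.

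## 5 DISCUSSION AND CONCLUSION

A source task can provide coverage guarantees for a target task even when no one can tell which individual inputs are hard. Source labels pay for the richness of the guarantee, and target labels pay only for the one-dimensional link.

The results have three limitations.

(i) *Computation.* The source stage maintains exponentially many probes. We do not give a polynomial-time version or experiments.

(ii) *Modeling.* The rates rely on a shared latent difficulty. Proposition 6 bounds the error without that assumption, but its approximation term need not be small. Extrapolation also requires $\kappa$ to be moderate.

(iii) *Scope.* SDT is randomized, and (1) gives less protection to rare groups than to common ones. The matching lower bounds concern $d\ge n$ and $v\equiv1$.

## A ALGORITHM AND METHOD DETAILS

### A.1 Algorithm

Forecasts lie in $\mathcal P=[-1,1]^m\cap N^{-1}\mathbb Z^m$. A probe is a function $\phi(x,p)\in\mathbb R^m$ of an input and a forecast. We use two types.

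- **Decision probes:** $w(x,t_j)\gamma_j$ with $j=j_u(p)$, for $w\in\mathcal W$, $u\in\mathbb L^m$ and $\gamma_0,\dots,\gamma_m\in\mathbb L$.
- **Regression probes:** $\rho(x)(a^\top p)e_l$ and $\rho(x)(a^\top\psi(D(x)))e_l$, for $\rho\in\{1,v/V\}$, $a\in\mathbb L$ and each coordinate vector $e_l$. If no score is supplied, take $D\equiv0$.

Each probe is set to zero wherever its $\ell_1$ norm exceeds $1/4$. Its gain $z_\phi=\phi(X,p)^\top(\psi(S)-p)$ then satisfies $|z_\phi|\le1/2$.

Let $\nu$ spread mass $1/2$ uniformly over each type. Since $|\mathbb L|\le N^{4m}$,

$$\log\frac N{\nu(\phi)}\le\begin{cases}CN\delta^2&\text{for decision probes},\\ Cm\log N&\text{for regression probes}.\end{cases} \tag{4}$$

**Algorithm 1: source stage.** For the source observations $i=1,\dots,N$:

1. Let $\bar\phi_i$ be the average of the probes with weights proportional to $\nu(\phi)\prod_{i'<i}(1+z_{\phi,i'})$.
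2. For each $x$, choose a distribution $Q_i(x)$ on $\mathcal P$ such that
$$\mathbb E_{p\sim Q_i(x)}\big[\bar\phi_i(x,p)^\top(y-p)\big]\le1/N\quad\text{for all }y\in[-1,1]^m.$$
3. Draw $p_i\sim Q_i(X_i)$ and record the gains $z_{\phi,i}$ at $(X_i,p_i,S_i)$.

To evaluate $\Phi(x)$, draw $i$ uniformly and sample from $Q_i(x)$.

Step 2 is feasible by the minimax theorem. Against any distribution of $y$, a grid point nearest its mean has expected payoff at most $1/(4N)$. It suffices to check the vertices $y$, so $Q_i(x)$ solves a finite linear program and can be chosen measurably.

### A.2 The forecast passes every probe

**Lemma 5.** *With probability at least $1-4/N$, every probe satisfies*

$$\mathbb Ez_\phi\le2\,\mathbb Ez_\phi^2+\frac2N\log\frac N{\nu(\phi)},$$

*where the expectations are over a new $(X,S)$ and $p=\Phi(X)$.*

*Proof.* Let $\mathbb E_{i-1}$ denote expectation given the first $i-1$ rounds. Consider

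$$\sum_\phi\nu(\phi)\prod_{i=1}^N(1+z_{\phi,i})\qquad\text{and}\qquad\sum_\phi\nu(\phi)\prod_{i=1}^N\frac{(1+z_{\phi,i})^{-1}}{\mathbb E_{i-1}[(1+z_{\phi,i})^{-1}]}.$$

By Step 2, the first sum has mean at most $(1+1/N)^N\le e$. The second has mean $1$. By Markov's inequality, both are at most $N$ with probability at least $1-4/N$. Multiplying the two resulting bounds for a single $\phi$ gives

$$-\sum_i\log\mathbb E_{i-1}[(1+z_{\phi,i})^{-1}]\le2\log(N/\nu(\phi)).$$

Now use $-\log y\ge1-y$, and $1-(1+z)^{-1}\ge z-2z^2$ for $|z|\le1/2$. The average over $i$ of these conditional expectations is the expectation under $\Phi$. □

## B PROOFS OF THE UPPER BOUNDS

### B.1 An oracle inequality without the latent model

Write $\|\cdot\|_P$ for the $L^2(P)$ norm, $\|c\|_M^2=c^\top Mc$, and $F_j(x)=\mathbb P(T\le t_j\mid X=x)$. For a sequence, put $\Delta a_0=a_0$ and $\Delta a_j=a_j-a_{j-1}$. Then $\max_j|a_j|\le\sum_j|\Delta a_j|$.

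**Proposition 6.** *Suppose $F_0\le\tau\le F_m$ and $F_j-F_{j-1}\le L/m$ for $1\le j\le m$. For any fixed $\beta_0,\dots,\beta_{m-1}\in\mathbb R^m$, define*

$$\varepsilon_j(X)=F_j(X)-\mathbb E[\beta_j^\top\psi(S)\mid X],\qquad b=\sum_j\|\Delta\varepsilon_j\|_P,$$

$$B=1+\sum_j\|\Delta\beta_j\|_2+\delta\max_j\|\beta_j\|_1+\max_j\big\|\mathbb E[(\beta_j^\top\psi(S))^2\mid X]\big\|_\infty^{1/2}.$$

*Then $\mathbb E[\operatorname{Err}(\hat t)/\sqrt\kappa]\le C(n^{-1/3}+b+\delta B)$, where $C$ depends only on $L$ and $V$.*

*Proof.* Since $\operatorname{Err}\le1$, we may assume $b\le1$. Condition on a run of Algorithm 1 for which Lemma 5 holds. Put $R=\psi(S)-\Phi$. Given $X$, the forecast $\Phi$ is independent of $S$ and $T$.

**Step 1 (the source residual is nearly orthogonal to the forecast).**
For $\rho\in\{1,v/V\}$, let $H_\rho=\mathbb E[\rho\Phi\Phi^\top]+\delta^2I$. We claim that

$$\big\|\mathbb E[\rho\,\Phi R^\top\beta]\big\|_{H_\rho^{-1}}\le C\delta\|\beta\|_2\qquad\text{for all }\beta. \tag{5}$$

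Let $c_l=\mathbb E[\rho\Phi R_l]$, and put $y=\rho\,a^\top\Phi$ for $a\in\mathbb L$. Where $|y|\le1/4$, the corresponding probe has gain $z=yR_l$, and $2z^2\le8y^2$. Elsewhere the gain is zero, and $yR_l\le2|y|\le8y^2$. Lemma 5, (4) and $\rho^2\le\rho$ therefore give

$$a^\top c_l\le8\,a^\top H_\rho a+Cm(\log N)/N.$$

The vector $a^*=H_\rho^{-1}c_l/32$ has norm at most $N$, so we may round it to $a\in\mathbb L$. Then $a^\top c_l\ge a^{*\top}c_l-2m/N$ and $a^\top H_\rho a\le2a^{*\top}H_\rho a^*+4m/N$. Hence

$$\big(\tfrac1{32}-\tfrac1{64}\big)\|c_l\|_{H_\rho^{-1}}^2\le Cm(\log N)/N.$$

The triangle inequality and $\|\beta\|_1\le\sqrt m\|\beta\|_2$ give (5).

Taking $\rho=1$ and writing $\Phi=\psi(S)-R$, we obtain

$$\|\beta^\top\Phi\|_P^2\le\|\beta^\top\Phi\|_P\,\|\mathbb E[\beta^\top\psi(S)\mid X]\|_P+C\delta\|\beta\|_2\big(\|\beta^\top\Phi\|_P+\delta\|\beta\|_2\big).$$

Solving this quadratic inequality gives

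$$\|\beta^\top\Phi\|_P\le\|\mathbb E[\beta^\top\psi(S)\mid X]\|_P+C\delta\|\beta\|_2. \tag{6}$$

Apply (6) to each $\Delta\beta_j$, for which the conditional mean is $\Delta F_j-\Delta\varepsilon_j$. Summing,

$$\big\|\max_j|\beta_j^\top\Phi|\big\|_P\le1+L+b+C\delta B\le CB. \tag{7}$$

**Step 2 (no threshold rule detects the source residual).**
Take any $w\in\mathcal W$, any $u\in\mathbb L^m$, and any $\beta'_0,\dots,\beta'_m$ from $\{0,\pm\beta_0,\dots,\pm\beta_{m-1}\}$. Put $J=j_u(\Phi)$ and $Y=w(X,t_J)\,\beta_J'^{\top}R$. We claim that

$$\mathbb EY\le C\delta B. \tag{8}$$

Since $J$ is independent of $S$ given $X$, the definition of $B$ and (7) give $\mathbb EY^2\le CB^2$. Round $\delta\beta'_j/(4B)$ toward zero to obtain $\gamma_j\in\mathbb L$. Then $\|\gamma_j\|_1\le1/4$, so the corresponding decision probe is never truncated. Its gain is within $2m/N\le\delta^2$ of $\delta Y/(4B)$. Lemma 5 and (4) give $\delta\,\mathbb EY/(4B)\le C\delta^2$, which is (8).

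The bound holds for all $u$ simultaneously, so it applies to $\hat u$.

**Step 3 (the target regression).**
We use the matrix Chernoff bound (Tropp, 2012). If independent positive semidefinite $m\times m$ matrices have norms at most $\varrho$ and means summing to $I$, their sum is $\succeq I/2$ except with probability $me^{-1/(8\varrho)}$.

Apply it to the matrices $N^{-1}H^{-1/2}\big(v(X_i')\Phi_i'\Phi_i'^\top+V\delta^2I\big)H^{-1/2}$. Their norms are at most $2m/(N\delta^2)\le1/(8m\log N)$. Thus $\hat H\succeq H/2$ except with probability $mN^{-m}\le1/N$. On that event $\hat H^{-1}H\hat H^{-1}\preceq4H^{-1}$, and so

$$\|\Phi^\top\hat H^{-1}c\|_P\le2\sqrt\kappa\,\|c\|_{H^{-1}}\qquad\text{for all }c. \tag{9}$$

Let $\Sigma=\mathbb E[v\Phi\Phi^\top]$, and let $\xi_j$ be the sample average in (2) minus its mean. Then $\hat H(\theta_j-\beta_j)=\xi_j+g_j$, where

$$g_j=\mathbb E[v\Phi\varepsilon_j]+\mathbb E[v\Phi R^\top\beta_j]+(\Sigma-\hat\Sigma)\beta_j-V\delta^2\beta_j .$$

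We bound the four terms of $\Delta g_j$ in the $H^{-1}$ norm.

- The first is at most $\sqrt V\|\Delta\varepsilon_j\|_P$, by Cauchy–Schwarz.
- The second is at most $C\delta\|\Delta\beta_j\|_2$, by (5) and $H=VH_{v/V}$.
- The third has second moment at most $N^{-1}\mathbb E[v^2(\Delta\beta_j^\top\Phi)^2\|\Phi\|_{H^{-1}}^2]\le Vm^2\|\Delta\beta_j\|_2^2/N$. Here we used $\operatorname{tr}(H^{-1}\Sigma)\le m$.
- The fourth is at most $\sqrt V\delta\|\Delta\beta_j\|_2$.

Therefore

$$\sum_j\mathbb E\|\Delta g_j\|_{H^{-1}}\le C(b+\delta B). \tag{10}$$

For the noise term, fix $p$ and $\hat H\succeq H/2$. Symmetrize the target sample and order it by $T_i$. The sums indexed by $j$ are then partial sums of independent symmetric terms. Doob's $L^2$ inequality gives

$$\mathbb E\max_j|p^\top\hat H^{-1}\xi_j|\le4\big(p^\top\hat H^{-1}\Sigma\hat H^{-1}p/n\big)^{1/2}\le8\|p\|_{H^{-1}}/\sqrt n .$$

Also $\mathbb E\|\Phi\|_{H^{-1}}^2\le\kappa m$.

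Let $\mathcal E$ be the mean of $\max_j|(\hat u_j-\beta_j)^\top\Phi|$ over a new input and its forecast. Combining the noise bound with (9), (10) and the rounding error $m/N$ gives

$$\mathbb E\big[\mathcal E\,\mathbf 1\{\hat H\succeq H/2\}\big]\le C\sqrt\kappa\big(\sqrt{m/n}+b+\delta B\big). \tag{11}$$

**Step 4 (from the regression to coverage).**
Let $J=j_{\hat u}(\Phi)$. The definition of $J$ and the assumptions on $F_j$ give

$$\mathbf 1\{J<m\}\big(F_J-\hat u_J^\top\Phi\big)\ \le\ F_J-\tau\ \le\ \frac Lm+\mathbf 1\{J>0\}\big(F_{J-1}-\hat u_{J-1}^\top\Phi\big).$$

For every $j<m$,

$$F_j-\hat u_j^\top\Phi=\varepsilon_j+\mathbb E[\beta_j^\top R\mid X,\Phi]+(\beta_j-\hat u_j)^\top\Phi.$$

Multiply the two inequalities by $w(X,t_J)\in[0,1]$ and take expectations. Use (8) with $\beta'_j=-\beta_j\mathbf 1\{j<m\}$ on the left and $\beta'_j=\beta_{j-1}\mathbf 1\{j>0\}$ on the right. This yields

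$$\operatorname{Err}(\hat t)\le L/m+b+C\delta B+\mathcal E.$$

Now apply (11). Both $1/m$ and $\sqrt{m/n}$ are $O(n^{-1/3})$, and the excluded events have total probability at most $5/N\le\delta$. □

### B.2 Proof of Theorem 1

The hypotheses of Proposition 6 follow from (A1) and (A2). It remains to choose the $\beta_j$.

Let $f_j=\Delta F(t_j\mid\cdot)$ and $\|f\|_*=\sup|f|+\operatorname{Lip}(f)$. By (A2), $\sum_j\|f_j\|_*\le1+3L$. We approximate each $f_j$ uniformly on $[-1,1]$ by a real trigonometric polynomial $\sum_\omega c_\omega e^{i\omega\lambda}$, and define $\Delta\beta_j$ by

$$\Delta\beta_j^\top\psi(S)=\sum_\omega\frac{c_\omega}{\chi(\omega)}\,e^{i\omega S}.$$

By (3), $b$ is at most the sum of the uniform approximation errors. All bounds below scale with $\|f_j\|_*$ and can be summed over $j$. We therefore treat one function $f$ with $\|f\|_*=1$ and call its coefficient vector $\beta$.

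**Integer frequencies.** Extend $f$ to a $2\pi$-periodic function with the same norm. For $1\le k\le K$, convolution with Jackson's kernel gives a polynomial of degree at most $k$ with error at most $C/k$. The kernel is a probability density, so Parseval's identity gives $|c_0|\le1$ and $\sum_ll^2|c_l|^2\le1$.

*Case (a).* Here $|\chi|=1$, so $\|\beta\|_1\le C$ by Cauchy–Schwarz. Taking $k=K$ gives $b\le C/K$ and $B\le C$.

*Case (b).* Here $|\chi(l)|=(1+l^2)^{-s/2}$. Thus $\|\beta\|_2\le Ck^{s-1}$ and $\|\beta\|_1\le Ck^{s-1/2}$. The variable $\zeta$ modulo $2\pi$ has a bounded density, so Parseval's identity gives $\mathbb E[(\beta^\top\psi(S))^2\mid X]\le C\|\beta\|_2^2$. Take $k=\min(K,\lfloor\delta^{-1/s}\rfloor)$. Then $\delta\sqrt k\le1$, so $B\le Ck^{s-1}$ and $b+\delta B\le C(1/K+\delta^{1/s})$.

*Case (c).* Here $|\chi(l)|^2=1/\cosh(\pi l/2)$, so $\|\beta\|_1\le Ce^k$. Take $k=\min(K,\lceil\operatorname{Log}(1/\delta)/2\rceil)$. Then $\delta B\le C\sqrt\delta$ and $b\le C(1/K+r(\delta))$.

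**Small frequencies, for case (d).** By continuity, there is $\omega_0\in(0,1]$ with $|\chi|\ge1/2$ on $[-\omega_0,\omega_0]$. If $\omega_0K<1$, the theorem holds by enlarging $C$. Otherwise, for an integer $1\le k\le\omega_0K$, set

$$\omega=\lfloor\omega_0K/k\rfloor/K\ge\omega_0/(2k),\qquad y=\sin(\omega\lambda)/\sin\omega .$$

The map $\lambda\mapsto y$ is a bijection of $[-1,1]$ with derivative at least $\cos1$. Jackson's theorem gives a polynomial in $y$ of degree at most $k$ within $C/k$ of $f$. It is bounded by $C$ on $[-1,1]$, so its Chebyshev expansion shows that its monomial coefficients have absolute sum at most $C^k$.

As a function of $\lambda$, its positive frequencies are among $\omega,2\omega,\dots,k\omega$. These lie in $\Omega\cap(0,\omega_0]$. Hence $\|\beta\|_1\le(Ck)^k$.

Take $k=\min(\lfloor\omega_0K\rfloor,\lceil c/r(\delta)\rceil)$ with $c$ small. Then $\delta B\le C\sqrt\delta$ and $b\le C(1/K+r(\delta))$.

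**The analytic case.** Use $y=\sin\lambda/\sin1$, whose inverse is analytic near $[-1,1]$. The $f_j$ are analytic in $y$ on a fixed neighborhood, and the sum of their suprema there is bounded. Bernstein's approximation theorem gives $b\le Ce^{-ck}$ at degree $k\le K$. The coefficient bound above and $|\chi(l)|\ge e^{-l}$ give $B\le C^k$. Taking $k=\min(K,\lceil c'\operatorname{Log}(1/\delta)\rceil)$ with $c'$ small completes the proof. □

### B.3 Proof of Proposition 2

Work on the event of Lemma 5, and write $\|\cdot\|_{\rm cal}$ for the $L^2(P_{\rm cal})$ norm. Fix $\beta$. Since $|\chi|\le1$, we have $\mathbb E[\beta^\top\psi(S)\mid X,\Lambda]=a^\top\psi(\Lambda)$ for some $a$ with $\|a\|_2\le\|\beta\|_2$.

Put $U=a^\top\psi(D(X))$, which equals $a^\top\psi(\Lambda)$ on $\{v>0\}$. The proof of (5) also applies with $\psi(D(X))$ as the regressor, because those probes were included. Hence

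$$\|U\|_{\rm cal}^2=\mathbb E[vU\beta^\top\Phi]+\mathbb E[vU\beta^\top R]\le\|U\|_{\rm cal}\|\beta^\top\Phi\|_{\rm cal}+C\delta\|\beta\|_2\big(\|U\|_{\rm cal}+\delta\|\beta\|_2\big).$$

It follows that $\|U\|_{\rm cal}\le C\|\beta\|_H$. By (6), Jensen's inequality and the overlap condition,

$$\|\beta^\top\Phi\|_P\le\sqrt W\,\|U\|_{\rm cal}+C\delta\|\beta\|_2\le C\sqrt W\,\|\beta\|_H.\qquad\square$$

## C PROOFS OF THEOREMS 3 AND 4

### C.1 A common construction

Let $a_0=\min(\alpha,\tau)/2$. Let $\zeta_T$ be independent noise whose distribution function is $\tau+a_0t$ on $[-1,1]$. Extend its density continuously with exponential tails, so that its Fisher information for location is finite.

Set $T=G(\Lambda)+\zeta_T$, where $G:[-1,1]\to[1/4,3/4]$ is increasing and $1$-Lipschitz. Then (A2) holds with $L=1$, and $e^T$ has multiplicative noise. For $t\in[0,1]$,

$$\mathbb P(T\le t\mid X)=\tau+a_0(t-q(X)),\qquad q(X)=\mathbb E[G(\Lambda)\mid X]. \tag{12}$$

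Given a finite list of such instances, let $\mathcal W$ contain $\mathbf 1\{t>q(x)\}$ and $\mathbf 1\{t<q(x)\}$ for each one. Let $\bar t$ be $\hat t$ clipped to $[0,1]$. Then

$$\operatorname{Err}(\hat t)\ge\tfrac12\,\mathbb E\big[\operatorname{sgn}(\hat t-q)(\mathbf 1\{T\le\hat t\}-\tau)\big]\ge\tfrac{a_0}2\,\mathbb E|\bar t-q|. \tag{13}$$

**Making the difficulty a function of the input.** Append to $X$ an independent coordinate $X'$, uniform on $M$ points and ignored by the tests. All arguments below allow the procedure to use this irrelevant coordinate.

Now draw the values $\lambda(x,x')$ independently from the law of $\Lambda$ given $X=x$, and set $\Lambda=\lambda(X,X')$. Averaged over $\lambda$, the samples and the test point have the same law as before unless a value of $X'$ repeats. That has probability at most $(2N+n+1)^2/M$. The expected middle term of (13) is therefore unchanged in the limit $M\to\infty$. For large $M$, each lower bound below thus holds for some deterministic $\lambda$, with half the constant.

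**Assouad's bound.** Suppose $X$ is uniform on $\{1,\dots,k\}$ and the instances are indexed by $\sigma\in\{\pm1\}^k$. Suppose flipping $\sigma_i$ moves $q(i)$ by $\eta$ and leaves Hellinger affinity at least $A$ between the two data laws. The minimum of their densities has integral at least $A^2/2$. Hence the average of $\mathbb E|\bar t-q|$ over $\sigma$ is at least $\eta A^2/4$.

**Perturbed links.** Split $[-1,1]$ into $k$ equal cells. Let $h_i(\lambda)$ be the distance from $\lambda$ to the complement of cell $i$ in $\mathbb R$, a tent of height $1/k$. The following links are admissible:

$$G_\sigma(\lambda)=\frac12+\frac\lambda8+\frac1{16}\sum_{i=1}^k\sigma_ih_i(\lambda). \tag{14}$$

### C.2 Proof of Theorem 3

Put $\delta_0=\sqrt{d/N}$.

**Step 1 (upper bound).**
If $N/d\le e^K$, then $m^2\log N\le Cd^{2/3}(K+\log d)\le Cd$. Hence $\delta\le C\delta_0$, and Theorem 1 gives the claim.

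Otherwise $\delta^2\le C\delta_0^2(1+\log(N/d))\le C\delta_0$. In cases (a) and (b), this gives $r(\delta)\le Ce^{-cK}\le C/K$. In cases (c) and (d), it gives $r(\delta)\le Cr(\delta_0)$.

In either range, $\delta>1$ forces $\delta_0\ge c$, and then the bound is trivial.

**Step 2 (the target term).**
Use (14) with $k=K\ge2$. Let $X$ be uniform on $\{1,\dots,K\}$, and let $\Lambda$ be the midpoint of cell $X$. There are at most $2^{K+1}\le e^d$ tests.

The source law does not depend on $\sigma$. Flipping $\sigma_i$ shifts $T$ by $1/(8K)$ on an event of probability $1/K$. The squared Hellinger distance per target observation is thus at most $CK^{-3}\le C/n$. Assouad's bound gives error at least $c/K$.

**Step 3 (reduction of the source term).**
Suppose two laws $\pi_\pm$ on $[-1,1]$ satisfy

$$\operatorname{Hel}^2(\pi_+*\zeta,\ \pi_-*\zeta)\le C\delta_0^2,\qquad\Big|\int f\,d(\pi_+-\pi_-)\Big|\ge c\,r(\delta_0) \tag{15}$$

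for some $1$-Lipschitz $f$. Here $\pi*\zeta$ is the law of $S$ when $\Lambda\sim\pi$. We may assume $f(0)=0$. For one choice of sign, $G=1/2+\lambda/8\pm f/16$ separates $\pi_\pm$ by at least $c\,r(\delta_0)/16$.

Let $X$ be uniform on $\{1,\dots,d\}$, with $\Lambda\sim\pi_{\sigma_i}$ given $X=i$. There are at most $2^{d+1}\le e^d$ tests. Flipping one sign leaves affinity at least

$$\big(1-\min(1,C\delta_0^2)/d\big)^{2N}(1-1/d)^n\ge c,$$

because $N\delta_0^2=d\ge n$. Assouad's bound gives error at least $c\,r(\delta_0)$.

**Step 4 (construction of the pairs in (15)).**

*Case (a).* Let $\pi_\pm$ put mass $1/2\pm\delta_0/4$ at $1$ and the rest at $-1$. Take $f(\lambda)=\lambda$.

*Case (b).* Let $\vartheta$ be a nonzero smooth even bump supported in $[-1/2,1/2]$. With $k=\lceil\delta_0^{-1/s}\rceil$, put

$$h_0(\lambda)=ck^{-s}\vartheta(\lambda)\sin k\lambda,\qquad h=(1-\partial)^sh_0 .$$

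For small $c$ we have $\int h=0$, $|h|\le1/2$ and $|h'|\le Ck$. By Plancherel's identity, $\int h^2\ge\int(\partial^sh_0)^2\ge c'$ uniformly in $k$.

Let $\pi_\pm$ have densities $1/2\pm h$ on $[-1,1]$. Convolution with the law of $\zeta$ inverts $(1-\partial)^s$. The source densities are therefore $p_0\pm h_0$, where $p_0$ is bounded below on $[-1/2,1/2]$. Their squared Hellinger distance is $O(k^{-2s})$. The function $f=h/(Ck)$ separates $\pi_\pm$ by order $1/k$.

*Cases (c) and (d).* For $k\ge3$, let $y=\cos\theta$. Under one law $\theta$ is uniform on $\{2\pi l/k\}_{l=0}^{k-1}$, and under the other it is uniform on $\{(2l+1)\pi/k\}_{l=0}^{k-1}$. The first $k-1$ moments of $y$ agree, and $\mathbb Ey^2=1/2$. The function $(1-y^2)\cos(k\arccos y)/k$ is $2$-Lipschitz and separates the two laws by $1/k$.

Let $p_{\mathcal N}$ be the standard normal density and $\mathrm{He}_l$ the Hermite polynomials. Then $\|p_{\mathcal N}\mathrm{He}_l\|_1\le\sqrt{l!}$.

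For normal $\zeta$, take $\Lambda=y$. The source density given $y$ is $p_{\mathcal N}\sum_ly^l\,\mathrm{He}_l/l!$. The two mixtures are within $2\sum_{l\ge k}(l!)^{-1/2}$ in $L^1$.

For half-normal $e^\zeta$, take $\Lambda=\frac12\log(1+y/2)$. Then $e^S$ is the absolute value of a centered normal variable with variance $1+y/2$. That variable has density $p_{\mathcal N}\sum_l(y/4)^l\,\mathrm{He}_{2l}/l!$. Since $\sqrt{(2l)!}\le2^l\,l!$, the mixtures are within $2\sum_{l\ge k}2^{-l}$ in $L^1$.

In both cases $y$ is a Lipschitz function of $\Lambda$, and the $L^1$ distance bounds the squared Hellinger distance. Taking $k=\lceil C/r(\delta_0)\rceil$ proves (15). □

### C.3 Proof of Theorem 4

Use the links (14) and inputs $x\in\{0,1\}^k$. Given $x$, pick a cell $i$ uniformly. Let $\Lambda$ be its midpoint if $x_i=1$, and a uniformly chosen endpoint otherwise. The source law does not depend on $\sigma$, and

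$$q_\sigma(x)=\frac12+\frac{\sigma^\top x}{16k^2}.$$

**Part (i).** Take $k=2$, with $X$ uniform on $(0,0)$, $(1,0)$ and $(1,1)$. On these inputs, $64(q_\sigma-1/2)$ equals $(0,1,2)$ for $\sigma=(1,1)$ and $(0,1,0)$ for $\sigma=(1,-1)$.

Couple the two experiments so that they share the source sample, one test input of each kind, and the values of $D$ at those inputs. Suppose all six clipped thresholds are at distance less than $1/128$ from the corresponding $q_\sigma$.

In the first experiment, monotonicity of the link forces the second input's value of $D$ to lie strictly between the other two. In the second experiment, that input has a strictly larger threshold than both others, which no monotone link allows. So one of the six errors is at least $1/128$ with probability at least $1/6$. Now apply (13).

**Part (ii).** Take $k=\lceil8\log2n\rceil$, with $X$ and $\sigma$ uniform. There are at most $2^{k+1}$ tests. By Hoeffding's inequality, with probability at least $1/2$ the test input $x$ has Hamming distance at least $k/4$ from every calibration input.

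Work on this event, and put $\bar x=\sum_ip_iX_i$. Since $x$ is a vertex of the cube and the weights are nonnegative,

$$\|\bar x-x\|_1=\sum_ip_i\|X_i-x\|_1\ge k/4.$$

Hence $\|\bar x-x\|_2\ge\sqrt k/4$. Let $\bar q=\sum_ip_iq_\sigma(X_i)$. The inputs and weights are independent of $\sigma$, so symmetry and Khintchine's inequality give

$$\mathbb E_\sigma(\bar q-q_\sigma(x))_+\ge ck^{-3/2}.$$

Now condition on $\sigma$, the inputs and the weights. By (12), the variable $U=\sum_ip_i\mathbf 1\{T_i\le\bar q\}-\tau$ has mean zero. Its indicators are independent, with means bounded away from $0$ and $1$. Thus $\mathbb EU^4\le C(\mathbb EU^2)^2$. The Cauchy–Schwarz and Hölder inequalities give

$$\mathbb P(U<0)\ge\frac{(\mathbb E|U|)^2}{4\,\mathbb EU^2}\ge\frac{(\mathbb EU^2)^2}{4\,\mathbb EU^4}\ge c.$$

When $U<0$, the weighted quantile exceeds $\bar q$, so $\bar t\ge\bar q$. Therefore $\mathbb E|\bar t-q_\sigma|\ge ck^{-3/2}$, and (13) completes the proof. □
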